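# Order-Optimal Cumulative Regret in Federated Learning Takes Θ(d√κ log(MT)) Broadcast Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of bits a server must broadcast so that $M$ clients, each making $T$ noisy gradient queries to the same smooth and strongly convex function on $\mathbb R^d$, attain the cumulative regret of a centralized learner. Salgia, Gabay, Zhao and Cohen gave an algorithm using $O(d\log(MT))$ bits, with the condition number $\kappa$ treated as a constant, and asked for a lower bound. We show that the optimal cost is $\Theta(d\sqrt\kappa\log(MT))$ when $M$ is at least polynomial in $\kappa$ and $d$ is at least polynomial in $MT$. The lower bound holds for all algorithms, even with an unlimited uplink. For general smooth convex functions, we show that the cost per coordinate must be polynomial in $M$.

## I. Introduction

Consider $M$ clients that minimize a common function with the help of a server and pay for the suboptimality of every point they query. Salgia, Gabay, Zhao and Cohen [1] proposed to measure communication in this problem by the total number of bits, so that frequency and message size are charged together. Their algorithm, CEAL, has regret logarithmic in $MT$ and uses $O(d\log(MT))$ bits on each link. They conjectured that this cost cannot be reduced, and they asked for lower bounds and for an extension to general convex functions.

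The conjecture is phrased for sublinear regret. Clients that run SGD in isolation already have regret $O(M\log T)$, so we read it as a conjecture about order-optimal regret.

The cost of CEAL hides the condition number $\kappa$. Its analysis contracts the error by $1-\Theta(1/\kappa)$ per epoch, which gives $O(d\kappa\log(MT))$ bits. Describing the minimizer to the final accuracy takes only about $d\log(MT)$ bits. Since every client has its own oracle for the same function, it is not clear that anything more must be sent.

### A. Main Results

We determine how far the downlink cost of CEAL can be reduced.

- **Lower bound.** In high dimension, an algorithm that broadcasts fewer than $c\,d\min\{\sqrt\kappa,M^{\gamma}\}\log(MT)$ bits has regret $\Omega(M^\gamma)$ times the centralized rate (Theorem IV.1). Here $c,\gamma>0$ are absolute constants. Local computation, encoding, timing and uplink traffic are unrestricted.
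- **General convex functions.** Without strong convexity, order-optimal regret needs $dM^{\gamma}$ broadcast bits (Theorem IV.3). Hence no extension of CEAL to this class can keep a downlink cost of $d\,\mathrm{polylog}(MT)$.
- **Matching algorithm.** A quantized accelerated minibatch method attains order-optimal regret with $O(d\sqrt\kappa\log T)$ bits (Theorem IV.4).

The lower bounds are the main contribution. The factor $\sqrt\kappa$ is the price of telling the clients where to query. We isolate it through an inequality for random linear systems: queries that carry $B$ bits of information about the matrix reduce the error by a factor of at most $\exp(O(1+B/(d\sqrt\kappa)))$, however those bits are divided among them.

### B. Related Work

Bit lower bounds are known for distributed mean estimation [2], for distributed linear bandits [3], and for the uplink in nonsmooth stochastic convex optimization [4]. For machines holding different functions, [5] and [6] prove bounds of order $d\log(1/\varepsilon)$ per machine at accuracy $\varepsilon$. None of these bounds grows polynomially with $\kappa$.

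The factor $\sqrt\kappa$ is familiar from lower bounds on rounds, both for different local functions [7] and for a common function with a specially designed noisy oracle [8]. A round may carry few bits, so these results do not yield a factor $d$. Bounds of order $d\sqrt\kappa$ are known when messages must pass through a worst-case compressor from a prescribed class; see [9] and the discussion in [10]. They do not cover arbitrary encodings. To our knowledge, Theorem IV.1 is the first bound for identical clients in which $d$, $\sqrt\kappa$ and the logarithm multiply.

Several ingredients come from earlier work. Random matrices are used as hard instances for adaptive matrix–vector queries in [11] and [12], and we use the fact that the unqueried part of such a matrix stays fresh. The idea that each informative query carries $\Omega(d)$ bits about a hidden matrix appears in the memory lower bound of [13]. Our sampling of clients resembles column sampling for low-rank approximation [14]. The algorithm combines accelerated minibatch SGD [15] with the growing batches and noise-level quantization of [1].

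## II. Problem Formulation

Let $\mathcal F(\alpha,\beta,\Delta)$ be the set of $\alpha$-strongly convex, $\beta$-smooth functions $f:\mathbb R^d\to\mathbb R$ with $f(0)-f(x^*)\le\Delta$, where $x^*$ is the minimizer. Put $\kappa=\beta/\alpha$.

At time $t\le T$, client $m\le M$ queries $x_t^m$ and observes $\nabla f(x_t^m)+\xi_t^m$, with i.i.d. centered noise. Our lower bounds use $\xi_t^m\sim\mathcal N(0,\frac{\sigma^2}{d}I_d)$, which satisfies the sub-Gaussian assumption of [1]. Our upper bound needs only $\mathbb E\|\xi_t^m\|^2\le\sigma^2$. The regret is
$$R(T)=\sum_{m=1}^M\sum_{t=1}^T\big[f(x_t^m)-f(x^*)\big].$$

After each time step, every client may send a binary string to the server, and the server may then broadcast one. A query is a function of the client's own past observations, the past broadcasts and a shared random seed. The seed also contains any private randomness. The downlink cost $C_{\rm d}(T)$ is the total length of the broadcasts, and $C_{\rm u}(T)$ is the average total length sent by a client. Information conveyed by timing is free, and we impose no capacity limit per step.

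Like the updates of CEAL, our queries are not projected onto a domain. Restricting the queries only makes the lower bounds easier. Logarithms are natural.

## III. Description of the Hard Instance

### A. Basic Structure

The instance consists of nested blocks, each covering a range of distances from the minimizer. Inside a block, the function is a random ill-conditioned quadratic. Its random part is switched off at large distances, so a client cannot improve its signal-to-noise ratio by querying far away. It is also switched off near the block's minimizer, which leaves room for the next block.

Throughout, $M$ exceeds a sufficiently large absolute constant $M_0$. Set
$$\gamma=\tfrac1{1400},\qquad P=\lfloor M^\gamma\rfloor,\qquad \rho=P^{103},$$
so that $M\ge\rho^{13}$. These exponents are not optimized. For an integer $3\le N\le P$, set
$$\mu=1-\tfrac1N,\qquad\lambda=\mu+\tfrac1\mu,\qquad a=\tfrac1{2N^2}.$$
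Then $2+2a\le\lambda\le13/6$.

A *GOE matrix* is a symmetric $d\times d$ matrix $W$ with density proportional to $\exp(-d\|W\|_F^2/4)$. Call $W$ *admissible* if $\|W\|\le2+a$. Fix a unit vector $e$. For admissible $W$ we have $\lambda-W\succeq aI_d$, and we define
$$p(W)=(\lambda-W)^{-1}e,\qquad \|p(W)\|\le2N^2 .$$

### B. A Single Block

Let $\phi(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by constants to $\mathbb R$. With $\ell=\log(1+1/a)$, define
$$h(u)=a\exp\!\big(\ell\,\phi(u/(40\ell))\big)-a .$$
This function increases from $0$ at $u\le0$ to $1$ at $u\ge40\ell$. For admissible $W$ and $p=p(W)$, put
$$\begin{aligned}F_W(y)={}&\tfrac\lambda2\|y\|^2-\langle e,y\rangle-\tfrac12\Big[1-h\Big(\log\tfrac{\|y\|}{3N^2}\Big)\Big]y^\top Wy\\&+\tfrac12\,h\Big(\log\tfrac1{P\|y-p\|}\Big)(y-p)^\top W(y-p).\end{aligned}$$

**Lemma III.1.** *The function $F_W$ is $C^2$, and $\frac a2I_d\preceq\nabla^2F_W\preceq5I_d$. Up to additive constants, it equals $\frac\lambda2\|y-e/\lambda\|^2$ on $\{\|y\|\ge\rho\}$ and $\frac\lambda2\|y-p\|^2$ on $\{\|y-p\|\le1/\rho\}$. For $\|y-p\|>1/P$,*
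$$\nabla F_W(y)=\lambda y-e-L(y)Wy,$$
*where the symmetric matrix $L(y)$ does not depend on $W$, has norm at most $1$, and vanishes for $\|y\|\ge\rho$.*

The proof is in Appendix B.

### C. Nesting the Blocks

Let $W_1,\dots,W_J$ be independent GOE matrices conditioned to be admissible, and let $p_b=p(W_b)$. Choose $\varepsilon_1>0$ and put $\varepsilon_{b+1}=\varepsilon_b/\rho^3$. Start with $f_0(x)=\frac\lambda2\|x\|^2$ and $c_1=0$.

Suppose $f_{b-1}$ equals $\frac\lambda2\|x-c_b\|^2$ plus a constant on the ball of radius $\rho^2\varepsilon_b$ about $c_b$. Define
$$y_b(x)=(x-c_b)/\varepsilon_b+e/\lambda .$$
Obtain $f_b$ by replacing $f_{b-1}$ on $\{\|y_b\|\le\rho\}$ with $\varepsilon_b^2F_{W_b}(y_b(x))$ plus a constant. By Lemma III.1, the constant can be chosen so that the two functions agree on an annulus around this set. Let $c_{b+1}$ be the point where $y_b=p_b$. The same lemma shows that $f_b$ satisfies the hypothesis for $b+1$.

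The hard instance is $f=f_J$. Define the nested balls
$$\mathcal B_b=\{x:\|y_b(x)-p_b\|\le1/P\}.$$
Both $x^*=c_{J+1}$ and all modifications after the $b$th lie in $\{\|y_b-p_b\|\le1/\rho\}$. This gives three properties.

- **(P1)** $f$ is $\frac1{4N^2}$-strongly convex and $5$-smooth, and $\|x^*\|\le3N^2\varepsilon_1$.
- **(P2)** Outside $\mathcal B_b$ we have $f=f_b$ and $\nabla f(x)=\nabla f_{b-1}(x)-\varepsilon_bL(y)W_by$, where $y=y_b(x)$.
- **(P3)** Outside $\mathcal B_b$ we have $\|x-x^*\|\ge\varepsilon_b/(2P)$, and so $f(x)-f(x^*)\ge\varepsilon_b^2/(32P^4)$.

## IV. Performance Analysis

### A. Lower Bound on the Communication Cost

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge180$, $M\ge M_0$, $T\ge16$, $d\ge(MT)^{20}$ and $\Delta\ge\sigma^2/(\alpha\sqrt T)$. Suppose an algorithm satisfies*
$$\mathbb E\,C_{\rm d}(T)\le c\,d\min\{\sqrt\kappa,M^\gamma\}\log(MT)$$
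*for every $f\in\mathcal F(\alpha,\beta,\Delta)$. Then for some $f$ in this class, with probability at least $1/7$,*
$$R(T)\ge M^\gamma\,\frac{\sigma^2}\alpha\log(MT).$$

The theorem also applies to high-probability guarantees such as those of [1], because the server can be made to fall silent when its budget is spent.

*Proof.* Run the algorithm on the random instance of Section III. Let $\tau_0=1$, and let $\tau_b$ be the first time that some client queries a point of $\mathcal B_b$, or $T+1$ if none does. Let $B_b$ be the number of bits broadcast after steps $\tau_{b-1},\dots,\tau_b-1$. The balls are nested, so $\sum_{b=1}^JB_b\le C_{\rm d}(T)$. Put
$$\bar B=\frac{dN\log P}{200}.$$
The following lemma says that crossing a block on time costs $\bar B$ bits.

**Lemma IV.2.** *If $d\ge(MT)^{20}$, $t\le T$ and $Mt\varepsilon_b^2\le\rho\sigma^2$, then $\Pr(\tau_b\le t,\ B_b\le\bar B)\le1/4$.*

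Take $N=\min\{P,\lfloor\sqrt{\kappa/20}\rfloor\}$. The theorem is unchanged if $f$ and the noise are multiplied by a common factor, so we may assume $\alpha=1/(4N^2)$. Then $\beta\ge5$. Set
$$t_b=\lceil\sqrt T\rceil\rho^{6(b-1)},\qquad\varepsilon_b^2=\frac{\rho\sigma^2}{Mt_b},$$
and let $J$ be the largest index with $t_J\le T$. By (P1),
$$f(0)-f(x^*)\le23P^4\varepsilon_1^2\le\sigma^2/\sqrt T\le\Delta,$$
so $f\in\mathcal F(\alpha,\beta,\Delta)$.

Since $\lceil\sqrt T\rceil\le T^{3/4}$, we have $J\ge\max\{1,\log T/(24\log\rho)\}$. Thus $J\log P=\Omega(\log(MT))$. Also $N\ge\min\{\sqrt\kappa,M^\gamma\}/10$. For small enough $c$, the assumed budget is therefore at most $J\bar B/2$.

Markov's inequality gives $\sum_b\Pr(B_b>\bar B)\le J/2$. With Lemma IV.2, this yields
$$\sum_{b=1}^J\Pr(\tau_b>t_b)\ge J/4 .$$
Hence, with probability at least $1/7$, at least $J/8$ blocks have $\tau_b>t_b$.

By (P3), each such block incurs regret at least
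$$\frac{Mt_b}2\cdot\frac{\varepsilon_b^2}{32P^4}=\frac{\rho\sigma^2}{64P^4}\ge P^{94}\,\frac{\sigma^2}\alpha$$
during $(t_b/2,t_b]$. These intervals are disjoint, and $JP^{94}/8\ge M^\gamma\log(MT)$ for $M\ge M_0$. The probability bound holds on average over $f$, so it holds for some fixed $f$. ∎

Lemma IV.2 is proved in Appendix B, using the analysis in Appendix A.

### B. General Convex Functions

For convex, $\beta$-smooth functions with $\|x^*\|\le D$, unrestricted communication gives regret $O(M\beta D^2+\sigma D\sqrt{MT})$ [16]. The second term dominates for large $T$.

**Theorem IV.3.** *Let $M\ge M_0$, $T\ge\sigma^2/(\beta D)^2$ and $d\ge(MT)^{20}$. If an algorithm has $\mathbb E\,C_{\rm d}(T)\le dM^\gamma$ on this class, then for some function in the class, $R(T)\ge M^\gamma\sigma D\sqrt{MT}$ with probability at least $1/4$.*

*Proof.* Take $N=P$, $J=1$ and $\varepsilon_1=D/(3P^2)$. Use the function $gf$, where $g=\sigma\sqrt{\rho/(MT)}/\varepsilon_1$. It belongs to the class, by (P1) and the bound $5g\le15P^2\beta\sqrt{\rho/M}\le\beta$.

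Dividing the observations by $g$ gives an oracle for $f$ with noise level $\sigma/g$, and $MT\varepsilon_1^2=\rho(\sigma/g)^2$. Since $dM^\gamma\le\bar B/2$, Lemma IV.2 and Markov's inequality give $\Pr(\tau_1>T)\ge1/4$. On this event, (P3) gives
$$R(T)\ge\frac{MTg\varepsilon_1^2}{32P^4}=\frac{\sqrt\rho}{96P^6}\,\sigma D\sqrt{MT}\ge M^\gamma\sigma D\sqrt{MT}.\qquad∎$$

### C. A Matching Algorithm

Set $\theta=1/(2\sqrt\kappa)$ and $\eta=1/(2\beta)$. The batch sizes are $s_0=\lceil8/\theta\rceil$ and $s_{k+1}=\lfloor(1+\theta/4)s_k\rfloor$. Starting from $x_0=z_0=0$, epoch $k$ proceeds as follows.

1. All clients compute $z_k'=(1-\theta)z_k+\theta x_k$ and $y_k=(1-\theta)x_k+\theta z_k'$.
2. Each client queries $y_k$ a total of $s_k$ times. It rounds its sample mean to the grid of mesh $\sigma/\sqrt{ds_k}$ and sends the result.
3. The server averages the messages, rounds to the grid of mesh $\sigma/\sqrt{dMs_k}$, and broadcasts the result $\hat g_k$.
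4. All clients set $x_{k+1}=y_k-\eta\hat g_k$ and $z_{k+1}=z_k'-(\eta/\theta)\hat g_k$.

Each coordinate is rounded to a neighboring grid point, independently and without bias. An integer grid coordinate $j$ is sent with an Elias code, using $O(\log(2+j^2))$ bits. Unlike CEAL, this algorithm needs to know $\alpha$.

**Theorem IV.4.** *Let $\chi=\alpha M\kappa\Delta/\sigma^2$. For all $d$, $M$, $T\ge2$ and $f\in\mathcal F(\alpha,\beta,\Delta)$, the algorithm satisfies*
$$\mathbb E\,R(T)=O\Big(\frac{\sigma^2}\alpha(\log T+\chi)\Big),$$
$$\mathbb E\,C_{\rm u}(T)+\mathbb E\,C_{\rm d}(T)=O\Big(d\sqrt\kappa\,\log T\cdot\log\Big(2+\frac\chi{\log T}\Big)\Big).$$

*Proof.* Translate so that $x^*=0$ and $f(x^*)=0$. Write
$$g_k=\nabla f(y_k),\qquad u_k=(1-\theta)x_k,\qquad \Phi_k=f(x_k)+\tfrac\alpha4\|z_k\|^2 .$$
Convexity and the bound $\|x_k\|^2\le2f(x_k)/\alpha$ give
$$f(u_k)+\tfrac\alpha4\|z_k'\|^2\le(1-\theta/2)\Phi_k.\tag{1}$$

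Given the past, $\hat g_k$ has mean $g_k$ and variance at most $2\sigma^2/(Ms_k)$. Smoothness and the inequality $f(y_k)\le f(u_k)+\langle g_k,y_k-u_k\rangle$ give
$$\mathbb Ef(x_{k+1})\le\mathbb E\Big[f(u_k)+\frac{\|y_k-u_k\|^2-\|x_{k+1}-u_k\|^2}{2\eta}-\frac\eta4\|g_k\|^2\Big]+\frac{2\eta\sigma^2}{Ms_k}.$$
Here $y_k-u_k=\theta z_k'$, $x_{k+1}-u_k=\theta z_{k+1}$ and $\theta^2/(2\eta)=\alpha/4$. By (1),
$$\mathbb E\Phi_{k+1}\le(1-\theta/2)\,\mathbb E\Phi_k-\frac\eta4\mathbb E\|g_k\|^2+\frac{2\eta\sigma^2}{Ms_k}.$$

Since $s_{k+1}\ge(1+\theta/8)s_k$, the horizon is covered by $K=\Theta(\sqrt\kappa\log T)$ epochs. Multiply the last inequality by $s_k$, use $s_k\ge(1-\theta/4)s_{k+1}$ and $\Phi_0\le2\Delta$, and sum:
$$\frac\theta4\sum_{k<K}s_k\mathbb E\Phi_k+\frac\eta4\sum_{k<K}s_k\mathbb E\|g_k\|^2\le2s_0\Delta+\frac{2K\eta\sigma^2}M.\tag{2}$$

Smoothness and (1) give $f(y_k)\le2f(u_k)+\beta\|y_k-u_k\|^2\le2\Phi_k$. The first sum in (2) therefore gives the regret bound.

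In epoch $k$, the integer coordinates of each message have mean square at most $2+Ms_k\mathbb E\|g_k\|^2/\sigma^2$. By the second sum in (2), the average of this quantity over $k<K$ is $O(1+\chi/\log T)$. Jensen's inequality gives the bound on bits. ∎

**Corollary IV.5.** *Let $A$ be a sufficiently large constant, and let $M$ be sufficiently large in terms of $A$. Suppose $180\le\kappa\le M^{2\gamma}$, $T\ge16$, $d\ge(MT)^{20}$, and*
$$\frac1{\sqrt T}\le\frac{\alpha\Delta}{\sigma^2}\le\frac{\log T}{M\kappa}.$$
*Among algorithms with $\mathbb E\,R(T)\le A\frac{\sigma^2}\alpha\log(MT)$ on $\mathcal F(\alpha,\beta,\Delta)$, the least worst-case expected downlink cost is $\Theta(d\sqrt\kappa\log(MT))$.*

This follows by combining Theorems IV.1 and IV.4. The displayed condition holds for any fixed $\Delta>0$ once $T$ is large. Some upper bound on $\Delta$ is needed, since the first time step alone can cost order $M\Delta$.

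## V. Conclusion

With many clients and in high dimension, the downlink bound of CEAL can be improved by a factor of order $\sqrt\kappa$ and no more. Shortening the broadcasts only forces proportionally more of them. For general convex functions, a polylogarithmic number of broadcast bits per coordinate is impossible.

The exponents relating $M$ to $\kappa$ and $d$ to $MT$ are large, and the optimal cost for few clients or small dimension is not determined here. Our lower bounds concern the broadcast cost of [1]. They do not bound the uplink, or the per-client average when the server sends different messages to different clients.

## References

[1] S. Salgia, T. Gabay, Q. Zhao, K. Cohen, "A communication-efficient adaptive algorithm for federated learning under cumulative regret," arXiv:2301.08869.

[2] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

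[3] S. Salgia, Q. Zhao, "Distributed linear bandits under communication constraints," arXiv:2211.02212.

[4] S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao, "Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization," arXiv:2501.03222.

[5] J. Tsitsiklis, Z.-Q. Luo, "Communication complexity of convex optimization," J. Complexity, 1987.

[6] J. Korhonen, D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," NeurIPS, 2021.

[7] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[8] B. Woodworth, B. Bullins, O. Shamir, N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," COLT, 2021.

[9] Y. He, X. Huang, K. Yuan, "Unbiased compression saves communication in distributed optimization: when and how much?" NeurIPS, 2023.

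[10] L. Condat, A. Maranjyan, P. Richtárik, "BiCoLoR: Communication-efficient optimization with bidirectional compression and local training," arXiv:2601.12400.

[11] M. Simchowitz, A. El Alaoui, B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," STOC, 2018.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, "The gradient complexity of linear regression," COLT, 2020.

[13] A. Marsden, V. Sharan, A. Sidford, G. Valiant, "Efficient convex optimization requires superlinear memory," COLT, 2022.

[14] A. Frieze, R. Kannan, S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," J. ACM, 2004.

[15] A. Cotter, O. Shamir, N. Srebro, K. Sridharan, "Better mini-batch algorithms via accelerated gradient methods," NeurIPS, 2011.

[16] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao, "Optimal distributed online prediction using mini-batches," JMLR, 2012.

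[17] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," Handbook of the Geometry of Banach Spaces, 2001.

[18] A. Knowles, J. Yin, "The isotropic semicircle law and deformation of Wigner matrices," Comm. Pure Appl. Math., 2013.

## Appendix A. The Matrix–Vector Game

A single block reduces to the following game. A GOE matrix $W$ is drawn. In each of $t\le T$ steps, each of the $M$ clients chooses a vector $u$ with $\|u\|\le1$ and observes $Wu+\zeta$, with fresh noise $\zeta\sim\mathcal N(0,\frac\nu dI_d)$. Its choice depends on the seed, its own past observations and the past broadcasts.

The server sees the seed and all observations. It broadcasts at most $\bar B$ bits in total, and finally outputs a list of at most $n=MT$ points. The players *win* if $W$ is admissible and some listed point is within $1/P$ of $p(W)$. Throughout this appendix, $d\ge n^{20}$.

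**Lemma A.1.** *If $Mt/\nu\le\rho^3$, the players win with probability at most $1/5$.*

We use two published facts about a GOE matrix $W$, for large $d$.

- **(F1)** $\Pr(\|W\|>2+r)\le2e^{-dr^2/4}$ for $r>0$ [17]. In particular, $\mathbb E\|W\|^2\le6$, and $W$ is admissible with probability at least $1-1/d$.
- **(F2)** Let $W'$ be a principal submatrix of size at least $d-d^{1/10}$. Let $\lambda=\mu+1/\mu\in[2+d^{-1/10},3]$ with $\mu<1$, and fix unit vectors $v,w$. With probability at least $1-1/d$,
$$|v^\top(\lambda-W')^{-1}w-\mu\,v^\top w|\le d^{-1/4}.$$

Fact (F2) is a weak form of the isotropic semicircle law outside the spectrum [18], whose error is $d^{-1/2+o(1)}(\lambda-2)^{-1/4}$. Renormalizing the submatrix changes its resolvent by only $O(d^{-7/10})$.

### 1) Exact queries

An *exact procedure* has a seed independent of $W$. It chooses orthonormal vectors $q_1=e,q_2,\dots,q_n$, and sees $Wq_k$ before choosing $q_{k+1}$. It then outputs at most $n$ points. For $Q=[q_1,\dots,q_n]$, define
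$$\Gamma=Q^\top W(I_d-QQ^\top)WQ,$$
$$\Psi(Q,W)=\operatorname{tr}\Gamma-n-\log\det\Gamma+\tfrac12\|Q^\top WQ\|_F^2\ \ge0 .$$
The next two lemmas show that $\Psi$ limits progress, and that information limits $\Psi$.

**Lemma A.2.** *With probability at least $1-1/n$, the matrix $W$ is admissible and every output $x$ of an exact procedure satisfies*
$$\|x-p(W)\|\ge\tfrac1{200}e^{-\Psi(Q,W)/N}-\tfrac1n .$$

*Proof.* Let $\Pi_k$ project onto the orthogonal complement of $q_1,\dots,q_k$. Let $W^{(k)}$ be the compression of $W$ to that space, and put
$$G_k=(\lambda-W^{(k)})^{-1},\qquad u_k=\Pi_kWq_k .$$
Condition on the seed and the first $k$ answers. By orthogonal invariance and induction, $W^{(k)}$ is distributed as a principal submatrix of size $d-k$ of a fresh GOE matrix. In particular, $u_{k+1}\sim\mathcal N(0,\Pi_{k+1}/d)$.

Define $w_0=e$ and
$$r_k=\langle q_k,w_{k-1}\rangle,\qquad w_k=\Pi_kw_{k-1}+\mu r_ku_k .$$
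Both $q_k$ and $w_{k-1}$ are determined before the $k$th answer. Put $\delta=d^{-1/4}\le n^{-5}$. By (F1), (F2) and Gaussian concentration, outside an event of probability $O(n/d)$, the matrix $W$ is admissible and, for all $k\le n$,
$$|q_k^\top G_{k-1}w_{k-1}-\mu r_k|\le\delta\|w_{k-1}\|,$$
$$\big|\|u_k\|^2-1\big|\le\delta,\qquad|\langle u_k,w_{k-1}\rangle|\le\delta\|w_{k-1}\| .$$
We work on this event.

*Step 1: the length of $w_k$.* Let $\psi_k=r_k^2/\|w_{k-1}\|^2\in[0,1]$. Expanding the square gives
$$\Big|\frac{\|w_k\|^2}{\|w_{k-1}\|^2}-\big(1-(1-\mu^2)\psi_k\big)\Big|\le3\delta .$$
The term in parentheses is at least $\mu^2\ge4/9$. It is also at least $1-2\psi_k/N\ge(1-\psi_k)^{2/N}$. Hence $0<\|w_k\|\le2$ for all $k$, and
$$\|w_n\|^2\ge\frac14\prod_{k=2}^n(1-\psi_k)^{2/N}.\tag{3}$$

*Step 2: a volume bound.* Let $V_k$ be the volume of the parallelepiped spanned by $\Pi_ku_1,\dots,\Pi_ku_k$, so that $V_n^2=\det\Gamma$. Since $\Pi_1e=0$, for $k\ge2$ the vector $w_{k-1}$ lies in the span of $\Pi_{k-1}u_1,\dots,\Pi_{k-1}u_{k-1}$. The projection of $q_k$ onto this span therefore has squared norm at least $\psi_k$.

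It follows that projecting out $q_k$ multiplies the squared volume by at most $1-\psi_k$. Appending $u_k$ multiplies it by at most $1+\delta$. Thus
$$\log\det\Gamma\le n\delta+\sum_{k=2}^n\log(1-\psi_k).$$
We also have
$$n-n\delta\le\sum_k\|u_k\|^2=\operatorname{tr}\Gamma+\sum_{k<j}(q_j^\top Wq_k)^2\le\operatorname{tr}\Gamma+\tfrac12\|Q^\top WQ\|_F^2 .$$
Together these give $\sum_{k\ge2}\log(1-\psi_k)\ge-\Psi-2n\delta$. By (3),
$$\|w_n\|\ge\tfrac13e^{-\Psi/N}.\tag{4}$$

*Step 3: the unqueried part of the solution.* Let $z=G_{k-1}w_{k-1}$. Applying $\Pi_k$ to $(\lambda-W^{(k-1)})z=w_{k-1}$ gives
$$(\lambda-W^{(k)})\Pi_kz=\Pi_kw_{k-1}+\langle q_k,z\rangle u_k .$$
Therefore
$$\Pi_kG_{k-1}w_{k-1}-G_kw_k=(\langle q_k,z\rangle-\mu r_k)\,G_ku_k,$$
which has norm at most $4\delta/a$. Since $G_0w_0=p(W)$, summing over $k$ yields
$$\|\Pi_np(W)-G_nw_n\|\le4n\delta/a\le1/n.\tag{5}$$

*Step 4: the outputs.* For an output $x$, let $v=\Pi_nx$. Given the seed and all answers, $v$ and $w_n$ are fixed and $W^{(n)}$ is fresh. Except with probability $e^{-\Omega(d)}$, the component of $W^{(n)}v$ orthogonal to $v$ and $w_n$ has norm at least $\|v\|/2$. Using $\|\lambda-W^{(n)}\|\le5$, we get
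$$5\|v-G_nw_n\|\ge\|(\lambda-W^{(n)})v-w_n\|\ge\max\Big\{\frac{\|v\|}2,\ \|w_n\|-5\|v\|\Big\}\ge\frac{\|w_n\|}{11}.$$
Combine this with (4) and (5), and take a union bound over the outputs. ∎

**Lemma A.3.** *If a $d\times n$ matrix $Q$ with orthonormal columns is a function of a random variable $\mathcal V$, then*
$$\mathbb E\,\Psi(Q,W)\le\frac4d\big(I(W;\mathcal V)+3n^2\big).$$

*Proof.* First fix $Q$. The matrices $Q^\top WQ$ and $\Gamma$ are independent, and $d\Gamma$ is Wishart with $d-n$ degrees of freedom. Write $\iota(y)=y-1-\log y$. By the Bartlett decomposition, $d\Psi$ has the law of
$$X_0+d\sum_{i=1}^n\iota(X_i/d),$$
where the variables are independent, $X_0\sim\chi^2_{n^2}$, and $X_i\sim\chi^2_{k_i}$ with $k_i=d-n-i+1\ge3d/4$.

Chernoff's bound gives $\Pr(\iota(X_i/k_i)\ge r)\le2e^{-k_ir/2}$, and so $\mathbb E\,e^{d\iota(X_i/k_i)/4}\le5$. Also,
$$\iota(X_i/d)\le\iota(X_i/k_i)+\log(d/k_i),\qquad \tfrac d4\log(d/k_i)\le2n/3 .$$
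Hence
$$\mathbb E\,e^{d\Psi/4}\le2^{n^2/2}\,(5e^{2n/3})^n\le e^{3n^2}.$$
The Donsker–Varadhan inequality, applied to the joint law of $(W,\mathcal V)$ and the product of its marginals, completes the proof. ∎

### 2) Reduction to a few clients

Lemma A.3 is not useful for all $M$ clients together, because their combined observations carry too much information. We will apply it to a small sample of clients. The next lemma shows that the remaining clients do not concentrate their queries in any direction that the sample has missed.

**Lemma A.4.** *Fix vectors $u_i^m$ of norm at most $1$, for $i\le t$ and $m\le M$. Let $k_0\le M-2$. Choose $k$ uniformly from $\{1,\dots,k_0\}$, and then choose a uniformly random set $\mathcal A$ of $k$ clients. Define*
$$S_i(\mathcal A)=\operatorname{span}\big(e,\ u_j^m:j\le i,\ m\in\mathcal A\big),$$
*and let $v_i^m$ be the component of $u_i^m$ orthogonal to $S_i(\mathcal A)$. Then*
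$$\mathbb E\Big\|\sum_{m\notin\mathcal A}\sum_{i\le t}v_i^m(v_i^m)^\top\Big\|_F^2\le\frac{3M^2t^2}{k_0}.$$

*Proof.* The squared norm is the sum of the terms $\langle v_i^m,v_j^{m'}\rangle^2$. Those with $m=m'$ contribute at most $Mt^2$. For $m\ne m'$ and $j\le i$,
$$\langle v_i^m,v_j^{m'}\rangle^2=\langle v_i^m,u_j^{m'}\rangle^2\le\operatorname{dist}^2\big(u_i^m,S_i(\mathcal A)\big)-\operatorname{dist}^2\big(u_i^m,S_i(\mathcal A\cup\{m'\})\big).$$
Generate $\mathcal A$ as the first $k$ entries of a random permutation $\pi$. A uniformly random ordered pair outside $\mathcal A$ can be taken to be $m=\pi_M$, $m'=\pi_{k+1}$. The right side then telescopes in $k$, so its mean is at most $1/k_0$. The terms with $m\ne m'$ thus contribute at most $2M^2t^2/k_0$ in expectation. ∎

Measurements that are spread out in this way can all be generated from one very noisy copy of the matrix. Call $Z\sim\mathcal N(\Lambda w,\Lambda)$ a *reserve of precision $\Lambda$* for an unknown vector $w$.

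**Lemma A.5.** *Suppose $H^\top H\preceq\Lambda$. Without knowing $w$, one can split a reserve of precision $\Lambda$ into an observation $Y\sim\mathcal N(Hw,I)$ and an independent reserve of precision $\Lambda-H^\top H$.*

*Proof.* Let $\Lambda^+$ be the pseudoinverse. The hypothesis gives $H\Lambda^+\Lambda=H$ and $H\Lambda^+H^\top\preceq I$. Let $Y$ be $H\Lambda^+Z$ plus independent $\mathcal N(0,I-H\Lambda^+H^\top)$ noise, and put $Z'=Z-H^\top Y$. These vectors are jointly Gaussian, and $\operatorname{Cov}(Z,Y)=H^\top$. Thus $Z'$ and $Y$ are uncorrelated and have the stated laws. ∎

By induction, the lemma can be applied repeatedly. Each $H$ may depend on $w$ and on earlier outputs, as long as the sum of the matrices $H^\top H$ stays below the initial precision.

### 3) Proof of Lemma A.1

Put $\omega=1/\rho$ and $k_0=\rho^9$. Write
$$W=\sqrt{1-\omega}\,U+\sqrt\omega\,U',$$
where $U$ and $U'$ are independent GOE matrices. We construct an exact procedure for $U$ that simulates the game. Its seed includes $U'$ and a sample $\mathcal A$ drawn as in Lemma A.4.

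*The simulation.* Use the Frobenius inner product on symmetric matrices. Given $W$, the matrix $U'$ is Gaussian with mean $\sqrt\omega\,W$ and covariance $2(1-\omega)/d$ times the identity. A multiple of $U'$ is therefore a reserve for $W$, with scalar precision at least $\omega d/2$.

At step $i$, the procedure computes all queries $u_i^m$, the space $S_i(\mathcal A)$, and
$$\Sigma_i=\frac1\nu\sum_{m\notin\mathcal A}\sum_{j\le i}v_j^m(v_j^m)^\top .$$
It aborts if $\|\Sigma_i\|>\omega/2$. Otherwise it extends its exact queries by Gram–Schmidt to a basis of $S_i(\mathcal A)$. It now knows $Wu$ for every $u$ in that space, and it answers the clients as follows.

- For $m\in\mathcal A$, it adds fresh noise to $Wu_i^m$.
- For $m\notin\mathcal A$, it generates $Wv_i^m+\zeta$ by Lemma A.5 and adds the known vector $W(u_i^m-v_i^m)$.

The second rule uses the linear maps $X\mapsto\sqrt{d/\nu}\,Xv_j^m$. Their squared outputs sum to $d\operatorname{tr}(X\Sigma_iX)\le\frac{\omega d}2\|X\|_F^2$, so the reserve suffices.

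Until it aborts, the simulation has the same joint law with $(W,\mathcal A)$ as the game. In the game, $\mathcal A$ is independent of all queries. By Lemma A.4 and Markov's inequality,
$$\Pr(\text{abort})\le\frac4{\omega^2}\cdot\frac{3\rho^6}{k_0}=\frac{12}\rho .$$

The procedure makes at most $1+k_0t\le n$ exact queries. At the end it pads them to $n$ by applying Gram–Schmidt to the coordinate vectors. It outputs the server's list, or nothing if it aborted.

*The information in the queries.* Let $\mathcal V$ consist of the game's seed, the set $\mathcal A$, the observations of the clients in $\mathcal A$, the broadcasts, and the step at which the simulation ends. The query matrix $Q$ is a function of $\mathcal V$. We bound $I(U;\mathcal V)\le I(U,U';\mathcal V)$ by the chain rule in time order.

- The game's seed and $\mathcal A$ contribute nothing.
- The broadcasts and the decisions to continue contribute at most their joint entropy. They are described by one string over $\{0,1,\#\}$ of length at most $\bar B+T$, where $\#$ opens each executed step. This entropy is at most $(\bar B+T+1)\log3$.
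- For an observation of a sampled client, the query $u$ is determined by the earlier part of $\mathcal V$, and the noise is fresh. Its contribution is at most $\frac d{2\nu}\mathbb E\|Wu\|^2\le3d/\nu$. All such observations together contribute at most $3dk_0t/\nu\le3d\rho^{12}/M\le3d/\rho$.

Lemma A.3 now gives
$$\mathbb E\,\Psi(Q,U)\le\frac{5\bar B}d+1\le\frac{N\log P}{20}.$$
Thus $\Psi(Q,U)\le\frac12N\log P$ with probability at least $9/10$.

*Conclusion.* If $W$, $U$ and $U'$ are admissible, then $\|W-U\|\le6\sqrt\omega$, and the resolvent identity gives
$$\|p(W)-p(U)\|\le6\sqrt\omega/a^2\le1/P .$$
Apply Lemma A.2 to $U$. Outside an event of probability at most $\frac1{10}+\frac{12}\rho+\frac1n+\frac3d\le\frac15$, the simulation does not abort and every listed point $x$ satisfies
$$\|x-p(W)\|\ge\frac1{200\sqrt P}-\frac1n-\frac1P>\frac1P.\qquad∎$$

## Appendix B. Proofs of Helper Lemmas

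### A. Proof of Lemma III.1

The function $\phi$ is $C^2$, with $0\le\phi'\le2$ and $|\phi''|\le6$. Differentiating $h$ gives
$$0\le h'\le\frac{a+h}{20},\qquad|h''|\le\frac{a+h}{20}.$$
Moreover, $e^{40\ell}=(1+2N^2)^{40}\le P^{100}$. The first occurrence of $h$ in $F_W$ therefore equals $1$ for $\|y\|\ge\rho$, and it vanishes on $\{\|y-p\|\le1/P\}$. The second vanishes outside that ball and equals $1$ for $\|y-p\|\le1/\rho$. Together with $(\lambda-W)p=e$, this gives the two quadratic formulas. Both cutoffs are constant near their centers, so $F_W$ is $C^2$.

Up to an affine function, $F_W$ has the form
$$\tfrac\lambda2\|v\|^2-\tfrac12(1-h)\,v^\top Wv,\qquad h=h(\text{const}\pm\log\|v\|),$$
with $v=y-p$ inside the ball $\{\|y-p\|\le1/P\}$ and $v=y$ outside it. Its Hessian is $\lambda-(1-h)W+E$, where $E$ collects the terms with derivatives of the cutoff. Since $\|W\|\le3$,
$$\|E\|\le\|W\|\Big(2|h'|+\tfrac12(|h'|+|h''|)\Big)\le\frac{a+h}2 .$$
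On the other hand,
$$\lambda-(1-h)W=(1-h)(\lambda-W)+h\lambda\succeq(a+h)I_d .$$
The eigenvalues of the Hessian thus lie between $a/2$ and $\lambda+\|W\|+(a+1)/2\le5$.

Outside the ball, differentiation gives the gradient formula with
$$L(y)=(1-h)I_d-\frac{h'}2\,\frac{yy^\top}{\|y\|^2},$$
where $h$ and $h'$ are evaluated at $\log(\|y\|/(3N^2))$, and $L(0)=I_d$. The eigenvalues of $L(y)$ lie in $[-1,1]$, and $L(y)=0$ for $\|y\|\ge\rho$. ∎

### B. Proof of Lemma IV.2

Condition on $W_1,\dots,W_{b-1}$, the algorithm's seed, and the history before step $\tau_{b-1}$. For $b=1$ this history is empty. For $b>1$, (P2) shows that it does not depend on $W_b,\dots,W_J$. So $W_b$ retains its original law, and the later noise is fresh. We may assume $\tau_{b-1}\le t$, since otherwise $\tau_b>t$.

We construct a strategy for the game with $\nu=\sigma^2/(\rho\varepsilon_b)^2$. The hypothesis gives $Mt/\nu\le\rho^3$. The players continue the algorithm from step $\tau_{b-1}$ through step $t$.

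When a client wants to query $x$, it computes $y=y_b(x)$. In the game it queries $u=y/\rho$ if $\|y\|\le\rho$, and $u=0$ otherwise. It then gives the algorithm the vector
$$\nabla f_{b-1}(x)-\rho\varepsilon_bL(y)(Wu+\zeta)+\zeta',\qquad\zeta'\sim\mathcal N\Big(0,\frac{\sigma^2}d\big(I_d-L(y)^2\big)\Big),$$
where $\zeta'$ is generated independently from the game's seed. This vector has mean $\nabla f_{b-1}(x)-\varepsilon_bL(y)Wy$ and covariance $\frac{\sigma^2}dI_d$.

The game's server can reconstruct every query and uplink message, so it can make the algorithm's broadcasts. It falls silent if the next broadcast would take the total above $\bar B$. At the end it lists $y_b(x)$ for all queries $x$.

Suppose $W=W_b$. By (P2), the simulated and true runs can be coupled to agree until the budget is exceeded or a query enters $\mathcal B_b$, including that query. If $\tau_b\le t$ and $B_b\le\bar B$, the list therefore contains a point within $1/P$ of $p_b$. Since $W_b$ is a GOE matrix conditioned to be admissible, Lemma A.1 and (F1) give
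$$\Pr(\tau_b\le t,\ B_b\le\bar B)\le\frac{1/5}{1-1/d}\le\frac14.\qquad∎$$
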